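\documentclass[10pt]{article}
\usepackage{times}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\g}{\mathsf{G}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\kt}{\mathit{Kt}}
\newcommand{\kl}{\mathit{Kl}}
\newcommand{\lser}{\mathit{lser}}
\newcommand{\rser}{\mathit{rser}}
\newcommand{\trans}{\mathit{trans}}
\newcommand{\refl}{\mathit{refl}}
\newcommand{\symm}{\mathit{symm}}
\newcommand{\eucl}{\mathit{eucl}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\non}{{\sim}}
\newcommand{\walk}[1]{\xrightarrow{\,#1\,}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\nat}{\mathbb{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
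\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Decidable and Undecidable Families of Tense Logics\\ with Horn Relational Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tense logics whose frames are defined by equality-free Horn rules for the accessibility relation. The corresponding modal logics are all decidable. We prove that, in contrast, the minimal tense logic $\kt$ becomes undecidable when extended with the single path axiom $\p\p\f\f\f\f\p\f\f\f q \supset \f q$. We then determine exactly which combinations of reflexivity, symmetry, Euclideanness, transitivity, and left and right seriality make all Horn extensions decidable, and which make all extensions by path axioms decidable. In every positive case each of the logics is in $\EXP$, and in every negative case one rule suffices. We also list all the Horn tense logics of time that is unbounded in both directions.
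\end{abstract}

\section{Introduction}\label{sec:introduction}

A labeled deduction system has two parts. The first is fixed, and introduces and eliminates the operators in labeled formulas $x:A$. The second varies with the logic, and derives relational formulas $x<y$. The framework is at its simplest when the second part consists of \emph{Horn rules}
\[
\frac{x_1<y_1 \quad \cdots \quad x_n<y_n}{x_0<y_0}\qquad (n\geq 0),
\]
since relational derivations are then independent of labeled ones~\cite{Vig00}.

Vigan\`o and Volpe~\cite{VV08} start from the trade-off that this creates. Horn rules capture only some logics, but they support general proofs of completeness, decidability and complexity bounds. To capture the linear tense logic $\kl$, those authors give up the Horn format in favor of a first-order relational language. They then vary the flow of time, giving it a first or final point, or making it unbounded, dense or discrete. This leaves a question about the other side of the trade-off. If we keep the Horn format in tense logic, do we obtain decidability, and does the answer depend on the flow of time?

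For modal logic the answer is known. Michaliszyn and Otop~\cite{MO12} proved the conjecture of Hemaspaandra and Schnoor~\cite{HS08} that every finite Horn theory of one relation has a decidable modal logic. One may expect the same of tense logic, where the past operators only read that relation backwards. The expectation is strongest for \emph{path axioms} $uq\supset\f q$, where $u$ is a string of the operators $\f$ and $\p$. Gor\'e, Postniece and Tiu~\cite{GPT11} give cut-free calculi with the subformula property for the extensions of the minimal tense logic $\kt$ by such axioms, and leave proof search in them to future work.

We show that the expectation fails for the single path axiom
\[
\p\p\f\f\f\f\p\f\f\f\, q\;\supset\;\f q\,,
\]
and we determine which of the standard assumptions on time restore decidability. Among transitivity, absence of first points and absence of final points, any two make all Horn extensions decidable, and no single one does. Transitivity alone does suffice for path axioms. Figure~\ref{fig:main} gives the full result.

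\begin{figure}[t]
\centering
\begin{tabular}{l|l|l}
base $B$ & extensions by path rules & extensions by Horn rules\\ \hline
$\emptyset$, $\{\lser\}$, $\{\rser\}$ & undecidable for some single rule & undecidable for some single rule\\
$\{\trans\}$ & each in $\EXP$ & undecidable for some single rule\\
every other $B$ & each in $\EXP$ & each in $\EXP$
\end{tabular}
\caption{Extensions of $\kt$ over a base $B\subseteq\{\refl,\symm,\eucl,\trans,\lser,\rser\}$}\label{fig:main}
\end{figure}

We proceed as follows. Section~\ref{sec:logic} defines the logics and states the main theorem. Section~\ref{sec:undecidable} gives the undecidability results. Section~\ref{sec:trees} gives a criterion for decidability. Section~\ref{sec:family} applies it to the remaining bases and classifies the Horn logics of unbounded time. Section~\ref{sec:conclusions} compares the results with related work. The longer proofs are given in full in an appendix.

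\section{Tense logics with Horn relational rules}\label{sec:logic}

\subsection{Syntax and semantics}

\begin{definition}
\emph{Formulas} are given by $A ::= q \mid \bot \mid A\supset A \mid \g A\mid \h A$, where $q$ is a propositional variable. A \emph{frame} is a pair $(W,R)$ with $W\neq\emptyset$ and $R\subseteq W\times W$, and a \emph{model} is a frame with a valuation. The formula $\g A$ holds at a world iff $A$ holds at all its successors, and $\h A$ holds iff $A$ holds at all its predecessors.
\end{definition}

We use the abbreviations $\non$, $\wedge$, $\vee$, $\top$, $\f A\equiv\non\g\non A$ and $\p A\equiv\non\h\non A$. A \emph{path} with $n$ edges is a sequence $z_0Rz_1R\cdots Rz_n$, in which worlds may repeat. The \emph{depth} of a world is the supremum of the numbers of edges of the paths that end in it.

For a word $u$ over $\{\f,\p\}$ we define a relation $R_u$. We let $R_\varepsilon$ be the identity, $R_\f=R$ and $R_\p=R^{-1}$, and we let $R_{uv}$ be $R_u$ followed by $R_v$. We write $x\walk{u}y$ for $(x,y)\in R_u$, and call a witnessing sequence of worlds a \emph{walk labeled $u$}. For a set $K$ of words, $R_K=\bigcup_{u\in K}R_u$. The \emph{converse} $\bar u$ is obtained by reversing $u$ and exchanging $\f$ with $\p$, so that $R_{\bar u}=R_u^{-1}$.

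\subsection{Relational rules}

\begin{definition}
A \emph{Horn rule} is a rule of the form displayed in Section~\ref{sec:introduction}, where the labels need not be distinct. It contains no equality and no function symbols. A frame satisfies it if the corresponding universal implication holds when $<$ is read as $R$. A \emph{Horn theory} is a finite or infinite set of Horn rules. The \emph{path rule} of a word $u$ is the Horn rule that expresses $R_u\subseteq R$. We identify it with $u$.
\end{definition}

The path rules $\varepsilon$, $\p$, $\p\f$ and $\f\f$ are reflexivity ($\refl$), symmetry ($\symm$), Euclideanness ($\eucl$) and transitivity ($\trans$). As in~\cite{VV08}, $\lser$ and $\rser$ are the axioms $\forall x.\exists y.\,y<x$ and $\forall x.\exists y.\,x<y$.

\begin{definition}
A \emph{base} is a set $B\subseteq\{\refl,\symm,\eucl,\trans,\lser,\rser\}$. For a Horn theory $T$, we denote by $\cls(B,T)$ the class of frames that satisfy $B\cup T$, and by $\Log(B,T)$ the set of formulas valid in this class.
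\end{definition}

The path rule $u$ corresponds to the path axiom $uq\supset\f q$, and $\lser$ and $\rser$ correspond to $\p\top$ and $\f\top$. By Sahlqvist's theorem~\cite{BRV01}, if $T$ consists of path rules then $\Log(B,T)$ is $\kt$ extended with the corresponding axioms.

Reversing the relation of each frame exchanges $\f$ with $\p$ in formulas and $\lser$ with $\rser$. It preserves $\trans$, and it maps Horn rules to Horn rules and path rules to path rules. We call this operation \emph{mirroring}.

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Let $B$ be a base.
\begin{enumerate}[(i)]
\item If $B$ is $\emptyset$, $\{\lser\}$ or $\{\rser\}$, then there is a path rule $u$ such that $\Log(B,\{u\})$ is undecidable.
\item If $B=\{\trans\}$, then $\Log(B,T)$ is in $\EXP$ for every set $T$ of path rules, but there is a Horn rule $\rho$ such that $\Log(B,\{\rho\})$ is undecidable.
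\item For every other $B$, the logic $\Log(B,T)$ is in $\EXP$ for every Horn theory $T$.
\end{enumerate}
\end{theorem}

In all upper bounds $T$ is fixed and the input is a formula.

\section{Two undecidable logics}\label{sec:undecidable}

\subsection{A single path rule}

Throughout this section,
\[
w=\p^2\,\f^4\,\p\,\f^3 .
\]

\begin{theorem}\label{th:path}
Every set of formulas $\Lambda$ with $\Log(\emptyset,\{w\})\subseteq\Lambda\subseteq\Log(\{\rser\},\{w\})$ is undecidable.
\end{theorem}

The rule has two effects. Read as $(\p^2\f^3)\,\f\,(\p\f^3)$, it closes the squares of a grid. It also creates a cycle from which one application of $\h$ reaches the whole grid. We first exhibit a grid in which the rule forces no unwanted edges.

\begin{definition}\label{def:grid}
The frame $\mathcal{G}$ has a world $\infty$, \emph{grid points} $(i,j)\in\nat^2$, worlds $b_{ij},c_{ij},d_{ij}$ for all $i,j\in\nat$, and worlds $e_{ij}$ for even $j$. Its edges are the following:
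\[
\begin{array}{ll}
b_{ij}\,R\,c_{ij}\,R\,d_{ij}\,R\,(i,j)\quad\text{and}\quad b_{ij}\,R\,e_{ij}\,R\,(i+1,j) & \text{for $j$ even;}\\[2pt]
b_{ij}\,R\,c_{ij}\,R\,d_{ij}\,R\,(i+1,j)\quad\text{and}\quad b_{ij}\,R\,(i,j) & \text{for $j$ odd;}\\[2pt]
(i,j)\,R\,(i,k)\quad\text{and}\quad d_{ij}\,R\,(i+1,k) & \text{for $j$ even and $|j-k|=1$;}\\[2pt]
(i,j)\,R\,\infty,\quad d_{ij}\,R\,\infty\quad\text{and}\quad \infty\,R\,\infty & \text{for all $i,j$.}
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:grid}
$\mathcal{G}$ satisfies $\rser$ and $w$.
\end{lemma}
\begin{proof}
Every world has a successor. The worlds $b_{ij}$ have depth $0$, the $c_{ij}$ and $e_{ij}$ have depth $1$, and the $d_{ij}$ have depth $2$. The point $(i,j)$ has depth $3$ for even $j$ and depth $4$ for odd $j$. So every world of depth at least $2$ has an edge to $\infty$. Consider a walk
\[
s_0\walk{\p^2}s_1\walk{\f^4}s_2\walk{\p}s_3\walk{\f^3}s_4 .
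\]
Since $s_0$ has depth at least $2$, we are done if $s_4=\infty$.

Otherwise $s_4$ has depth at most $4$, so $s_3$ has depth at most $1$. Its successor $s_2$ has depth at least $4$. The only such edges have $s_3=b_{ik}$ and $s_2=(i,k)$ with $k$ odd, and then $s_4=(i+1,k)$. A path with four edges that ends in $(i,k)$ has the form $b_{ij},c_{ij},d_{ij},(i,j),(i,k)$ with $|j-k|=1$. Hence $s_1=b_{ij}$, and $s_0$ is $d_{ij}$ or $(i+1,j)$. Both have an edge to $(i+1,k)$.
\end{proof}

We now turn to arbitrary frames. A \emph{triangle} is a set $C=\{k_0,k_1,k_2\}$ of worlds, not necessarily distinct, with $k_0Rk_1Rk_2Rk_0$. A world \emph{sees} $C$ if it has a successor in $C$. A world is \emph{inner} if it satisfies $\p^2\top\wedge\f^{10}\top$.

\begin{lemma}\label{lem:triangle}
The following hold in every frame that satisfies $w$, for every triangle $C$.
\begin{enumerate}[(i)]
\item Every inner world sees some triangle.
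\item If $x\walk{\p^2\f^3}y$ and $y$ sees $C$, then $x$ sees $C$.
\item If $x$ and $y$ are inner and $xRy$, then $x$ sees $C$ iff $y$ sees $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x$ has depth at least $2$ then $x\walk{\p^2\f^2}x$, and if $xR^4z$ then $x\walk{\f^2\p\f^3}z$. The rule therefore gives:
\begin{equation}\label{eq:four}
\text{if $x$ has depth at least $2$ and $xR^4z$, then $xRz$.}
\end{equation}
A path that reaches $C$ can be prolonged inside $C$, so we also have:
\begin{equation}\label{eq:see}
\text{if $x$ has depth at least $2$ and has a path of at most $4$ edges to $C$, then $x$ sees $C$.}
\end{equation}

(i) Let $x=z_0Rz_1R\cdots Rz_{10}$ with $x$ inner. By~\eqref{eq:four} we obtain in turn $xRz_4$, $xRz_7$ and $xRz_{10}$, and also $z_2Rz_6$ and $z_6Rz_{10}$. Thus
$z_{10}\walk{\p^2}z_2\walk{\f^4}z_6\walk{\p}z_5\walk{\f^3}z_8$, whence $z_{10}Rz_8$. So $x$ sees the triangle $\{z_8,z_9,z_{10}\}$.

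(ii) Continue the walk by an edge from $y$ into $C$, and then by a walk labeled $\p\f^3$ inside $C$. The resulting walk is labeled $w$.

(iii) If $y$ sees $C$ then so does $x$, by~\eqref{eq:see}. Conversely, let $x$ see $C$. By (i), $y$ sees a triangle $C'$, and by~\eqref{eq:see} we have $xRk'$ for some $k'\in C'$. Choose $k''\in C'$ with $k''\walk{\p^2\f^4}k'$. As $k'\walk{\p}x\walk{\f^3}k$ for some $k\in C$, the rule gives $k''Rk$. There is a path of at most $3$ edges from $y$ to $k''$, so $y$ sees $C$ by~\eqref{eq:see}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:path}]
A \emph{domino system} consists of a finite set of tiles and binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on it. A \emph{tiling} assigns a tile $t_{ij}$ to each $(i,j)\in\nat^2$ so that $(t_{ij},t_{i+1,j})\in\mathit{Hor}$ and $(t_{ij},t_{i,j+1})\in\mathit{Ver}$. The existence of a tiling is undecidable~\cite{Ber66,BGG97}.

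Given a domino system, take a variable $q_{t,j}$ for each tile $t$ and each residue $j$ modulo $4$. In formulas, indices $j$ are read modulo $4$. Put
\begin{align*}
\theta_{t,j}&= q_{t,j}\wedge\bigwedge_{(t',j')\neq(t,j)}\non q_{t',j'}\wedge\p^2\top\wedge\f^{10}\top,
&\theta_j&=\bigvee_t\theta_{t,j},\\
\eta_{t,j}&=\bigvee_{(t,t')\in\mathit{Hor}}\theta_{t',j},
&\nu_{t,j}&=\theta_{j+1}\supset\bigvee_{(t,t')\in\mathit{Ver}}\theta_{t',j+1}.
\end{align*}
Let $A_0$ be the conjunction, over all $t$ and $j$, of
\[
\begin{array}{ll}
\theta_{t,j}\supset(\p^3\f^2\eta_{t,j}\wedge\f\theta_{j+1}\wedge\g\nu_{t,j})&\text{for $j$ even,}\\[2pt]
\theta_{t,j}\supset(\p\f^3\eta_{t,j}\wedge\p\theta_{j+1}\wedge\h\nu_{t,j})&\text{for $j$ odd,}
\end{array}
\]
and let $A=\theta_0\wedge\g\h A_0\wedge\g\g\h A_0\wedge\g\g\g\h A_0$.

Suppose that there is a tiling. In $\mathcal{G}$, make $q_{t_{ij},j}$ true at $(i,j)$, and make variables false in all other cases. Grid points are inner. We have $(i,j)\walk{\p^3\f^2}(i+1,j)$ for even $j$, and $(i,j)\walk{\p\f^3}(i+1,j)$ for odd $j$. The grid points joined to $(i,j)$ by an edge are the $(i,j\pm1)$, and only $(i,j+1)$ among them satisfies $\theta_{j+1}$. Hence $A_0$ holds everywhere and $A$ holds at $(0,0)$. By Lemma~\ref{lem:grid}, $\non A\notin\Lambda$.

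Suppose conversely that $\non A\notin\Lambda$. Then $A$ holds at a world $x_{00}$ of a model whose frame satisfies $w$. This world is inner, so it sees a triangle $C$. Every member of $C$ is reached from $x_{00}$ by a path of one, two or three edges. Hence every world that sees $C$ satisfies $A_0$.

We choose worlds $x_{ij}$, column by column, such that $x_{ij}$ satisfies $\theta_j$ and sees $C$, and such that $x_{ij}Rx_{ik}$ whenever $j$ is even and $|j-k|=1$. For the first column, let $x_{0,j+1}$ witness $\f\theta_{j+1}$ or $\p\theta_{j+1}$ at $x_{0j}$, according to the parity of $j$. It sees $C$ by Lemma~\ref{lem:triangle}(iii).

Given column $i$, let $t_{ij}$ be the unique tile $t$ such that $\theta_{t,j}$ holds at $x_{ij}$. Let $x_{i+1,j}$ witness $\p^3\f^2\eta_{t_{ij},j}$ or $\p\f^3\eta_{t_{ij},j}$ at $x_{ij}$, again according to parity. For $j$ even and $|j-k|=1$ we then have
\[
x_{i+1,j}\walk{\p^2\f^3}x_{ij}\walk{\f}x_{ik}\walk{\p\f^3}x_{i+1,k},
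\]
and so $x_{i+1,j}Rx_{i+1,k}$. The world $x_{i+1,j}$ sees $C$ by Lemma~\ref{lem:triangle}(ii), and then $x_{i+1,k}$ sees $C$ by Lemma~\ref{lem:triangle}(iii). This completes the construction. The formulas $\eta$ and $\nu$ show that $(t_{ij})$ is a tiling.
\end{proof}

Let $\mathcal{N}(w)$ consist of the labeled rules of~\cite{VV08} for $\bot$, $\supset$, $\g$ and $\h$, together with the Horn rule $w$. This system has no universal falsum, and its relational derivations never depend on labeled ones.

\begin{corollary}
Provability is undecidable in $\mathcal{N}(w)$, and in the nested sequent calculi of~\cite{GPT11} for $\kt$ with the axiom $wq\supset\f q$.
\end{corollary}
\begin{proof}
$\mathcal{N}(w)$ is sound for the frames that satisfy $w$. It proves the axioms of $\kt$ and is closed under its rules. It proves the instances of $wq\supset\f q$ by ten eliminations of $\p$ and $\f$, the rule $w$, and one introduction of $\f$. So it proves $x:A$ iff $A\in\Log(\emptyset,\{w\})$. The calculi of~\cite{GPT11} are sound and complete for the same logic.
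\end{proof}

\subsection{A single Horn rule over transitive time}

\begin{theorem}\label{th:trans-undec}
There is a Horn rule $\rho$ with the following property. If a class of frames satisfies $\rho$ and contains all strict partial orders that satisfy $\rho$, then its tense logic is undecidable.
\end{theorem}

The proof, in Section~\ref{app:trans-undec}, encodes an arbitrary frame in a partial order whose chains have at most ten points, and translates the rule $w$. Four kinds of points are told apart by their distances from chains of four different lengths.

\section{Closures of trees}\label{sec:trees}

Fix a base $B$ and a Horn theory $T$, and write $\cls=\cls(B,T)$.

\begin{definition}
A \emph{tree} is a frame $(W,S)$ obtained by giving one orientation to each edge of an undirected tree. It is a \emph{$B$-tree} if it satisfies the seriality axioms in $B$. Its \emph{closure} $S^\sharp$ is the least relation on $W$ that contains $S$ and satisfies the Horn rules in $B\cup T$. The \emph{geodesic} from $x$ to $y$ is the shortest walk from $x$ to $y$ in $(W,S)$.
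\end{definition}

The closure of a $B$-tree belongs to $\cls$. Induction on relational derivations gives two further facts. Every pair in $S^\sharp$ already lies in the closure of a finite subtree. Moreover, every \emph{homomorphism} (edge-preserving map) from $(W,S)$ to a frame in $\cls$ is also a homomorphism from $(W,S^\sharp)$.

\begin{lemma}\label{lem:unravel}
$\Log(B,T)$ is the logic of the closures of $B$-trees.
\end{lemma}
\begin{proof}
Take a model on a frame in $\cls$, and a world $x$. Its \emph{unraveling} $(W,S)$ consists of the finite labeled walks from $x$. Extending a walk by an $\f$-step gives a successor of it, and extending it by a $\p$-step gives a predecessor. This is a $B$-tree. The map $h$ that sends a walk to its last world is a homomorphism from $(W,S)$, and hence from $(W,S^\sharp)$. Every successor or predecessor of $h(z)$ is the image of an $S$-successor or $S$-predecessor of $z$, respectively. So, with the valuation pulled back, $h$ preserves the truth of formulas for both $S$ and $S^\sharp$.
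\end{proof}

To describe closures we sometimes use further letters $\tau_0,\tau_1,\ldots$, called \emph{tests}. The relation $R_{\tau_i}$ is the identity on the worlds of depth at least $i$, and $\bar\tau_i=\tau_i$. Fix a finite alphabet $\Sigma$ that consists of $\f$, $\p$ and possibly some tests. Unless we say otherwise, $\Sigma=\{\f,\p\}$.

\begin{definition}
For $u,v\in\Sigma^*$, write $u\preceq v$ if $R_u\subseteq R_v$ in all frames in $\cls$. Write $u\approx v$ if $u\preceq v\preceq u$. The \emph{language of $\cls$} is $L=\{u\in\Sigma^*\mid u\preceq\f\}$.
\end{definition}

The quasi-order $\preceq$ is compatible with concatenation. The language $L$ contains $\f$ and is closed under \emph{substitution}: in a word of $L$, we may replace any $\f$ by a word of $L$ and any $\p$ by the converse of a word of $L$.

We use propositional dynamic logic with converse (CPDL), whose satisfiability problem is in $\EXP$~\cite{Var85}. A regular expression $E$ over $\Sigma$ is a CPDL program, with $\f$ atomic, $\p$ its converse, and $\tau_i$ the test for $\langle\p\rangle^i\top$. For $A$ in negation normal form, let $A^E$ be obtained by replacing $\f,\p,\g,\h$ with $\langle\f\rangle,\langle\p\rangle,[E],[\bar E]$, respectively. The translation follows that of regular grammar logics in~\cite{DN05}.

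\begin{lemma}\label{lem:pdl}
Let $E$ be a regular expression with $\f\in E\subseteq L$.
\begin{enumerate}[(i)]
\item Satisfiability of $A^E$ on a $B$-tree is decidable in time exponential in a polynomial in $|A|+|E|$.
\item If $A$ is satisfiable in $\cls$, then $A^E$ is satisfiable on a $B$-tree.
\item If $S^\sharp\subseteq S_E$ for all $B$-trees, then the converse of (ii) holds, and $\Log(B,T)$ is in $\EXP$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unraveling preserves the truth of CPDL formulas. For (i), it therefore suffices to add the conjunct $[(\f\cup\p)^*]\langle\f\rangle\top$ if $\rser\in B$, and its mirror image if $\lser\in B$. For (ii), note that $R_E=R$ in the frames of $\cls$, and unravel. For (iii), we have $S\subseteq S^\sharp\subseteq S_E$. By induction on $A$, if $A^E$ holds at a world with respect to $S$, then $A$ holds there with respect to $S^\sharp$.
\end{proof}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence $u_0,u_1,\ldots$ has indices $i<j$ with $u_i\preceq u_j$. Finite unions and finite products of wqos are wqos. By Higman's lemma~\cite{Hig52}, so are the finite sequences over a wqo, ordered by subsequence embedding.

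\begin{lemma}\label{lem:criterion}
If $S^\sharp\subseteq S_L$ for all $B$-trees and $\preceq$ is a wqo on $\Sigma^*$, then $\Log(B,T)$ is in $\EXP$.
\end{lemma}
\begin{proof}
By a theorem of Ehrenfeucht, Haussler and Rozenberg~\cite{EHR83}, a subset of $\Sigma^*$ is regular if it is upward closed under some wqo compatible with concatenation. This applies to the complement of $L$. So $L$ is regular, and we use Lemma~\ref{lem:pdl}(iii).
\end{proof}

\section{Families of decidable tense logics}\label{sec:family}

\subsection{Transitive time with path rules}

\begin{lemma}\label{lem:wqo}
If $\trans\in B$ and some word of $L$ contains $\p$, then $\preceq$ is a wqo on $\{\f,\p\}^*$.
\end{lemma}

The proof is in Section~\ref{app:wqo}.

\begin{theorem}\label{th:trans-path}
$\Log(\{\trans\},T)$ is in $\EXP$ for every set $T$ of path rules.
\end{theorem}
\begin{proof}
If no word of $T$ contains $\p$, then $\cls$ is the class of all transitive frames or of all preorders. Lemma~\ref{lem:pdl}(iii) then applies with $E=\f\f^*$ or $E=\f^*$.

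Otherwise $\preceq$ is a wqo by Lemma~\ref{lem:wqo}. Since $L$ is closed under substitution, $S_L$ satisfies all path rules in $L$, which include those in $T\cup\{\f\f\}$. As $S\subseteq S_L$, we get $S^\sharp\subseteq S_L$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

\subsection{Transitive or Euclidean time without final points}

The premises of a general Horn rule can inspect side branches of a tree, as the rule of Theorem~\ref{th:trans-undec} does. Under the hypotheses of the next lemma, all that matters about these branches is the depth they give to a world. The proof is in Section~\ref{app:deep}.

\begin{lemma}\label{lem:deep}
Let $\rser\in B$ and $m\geq1$, and call a world \emph{deep} if its depth is at least $m$. Suppose that in every frame in $\cls$:
\begin{enumerate}[(a)]
\item every deep world is reflexive;
\item any two worlds, equal or not, that have a common successor have a deep common successor.
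\end{enumerate}
Then $\Log(B,T)$ is in $\EXP$.
\end{lemma}

\begin{theorem}\label{th:one-side}
If $B$ contains $\rser$ and at least one of $\trans$ and $\eucl$, then $\Log(B,T)$ is in $\EXP$ for every Horn theory $T$.
\end{theorem}
\begin{proof}
Euclidean frames satisfy (a) and (b) with $m=1$. So let $\trans\in B$. Then (b) holds for every $m$. If $S^\sharp$ is the transitive closure $S^+$ for every $B$-tree, we use Lemma~\ref{lem:pdl}(iii) with $E=\f\f^*$.

Otherwise there is a finite tree $(U,S)$ with a pair $(x,y)\in S^\sharp\setminus S^+$. We verify (a) for $m=|U|$. The strict partial order $S^+$ has a linear extension $u_1,\ldots,u_m$ in which $y=u_i$ and $x=u_j$ with $i\leq j$. Let $z$ be a deep world of a frame in $\cls$. By right seriality there is a path $z_1R\cdots Rz_m$ with $z_j=z$. By transitivity, the map $u_k\mapsto z_k$ is a homomorphism. It therefore preserves $S^\sharp$, so $z_jRz_i$. Since $i\leq j$, transitivity gives $zRz$.
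\end{proof}

\subsection{Unbounded time}

When time is unbounded in both directions we can list all the logics. The \emph{weight} of a word is its number of $\f$'s minus its number of $\p$'s, and its \emph{heights} are the weights of its prefixes. Let $D$ be the set of words of weight $0$ with no negative height, and $D'$ the set of words of weight $0$ with no positive height.

\begin{theorem}\label{th:classification}
Let $B$ contain $\lser$ and $\rser$, and let $T$ be a Horn theory. Then $L$ is one of the following:
\begin{enumerate}[(a)]
\item $\{\f^{1+n}\mid n\in M\}$, where $M$ is a submonoid of $(\nat,+)$;
\item $\{\varepsilon,\f\}$, \ $\f^*$, \ $\{\f,\p\}$, \ $\{\varepsilon,\f,\p\}$;
\item the set of words whose weight is congruent to $1$ modulo $d$, where $d\geq1$;
\item $\f D$, \ $D'\f$, \ $\f(\p\f)^*$, \ $\f D(\p\f D)^*$, \ $D'\f(\p D'\f)^*$, \ $D'\f D(\p D'\f D)^*$.
\end{enumerate}
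Each of these occurs for $B=\{\lser,\rser\}$. The language $L$ and the logic $\Log(B,T)$ determine each other, and the logic is axiomatized over $\kt$ by $\p\top$, $\f\top$ and finitely many path axioms.
\end{theorem}

\begin{theorem}\label{th:unbounded}
If $B$ contains $\lser$ and $\rser$, then $\Log(B,T)$ is in $\EXP$ for every Horn theory $T$. The bound is attained: $\Log(\{\lser,\rser\},\{\f\f\p\})$ is $\EXP$-complete.
\end{theorem}

The proofs are in Section~\ref{app:unbounded}. Five of the languages in (d) are not regular. For them we use a regular approximation whose size is linear in the modal depth of the input.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (i) follows from Theorem~\ref{th:path} and mirroring. Part (ii) follows from Theorems~\ref{th:trans-undec} and~\ref{th:trans-path}.

For (iii), if $B$ contains two of $\trans$, $\lser$ and $\rser$, we use Theorem~\ref{th:unbounded}, Theorem~\ref{th:one-side}, or the mirror image of the latter. If $\refl\in B$, adding $\lser$ and $\rser$ does not change the class, so Theorem~\ref{th:unbounded} applies.

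It remains to treat $\symm\in B$ and $\eucl\in B$. The class $\cls$ is closed under taking connected components, and these preserve truth. A component other than a single irreflexive point is left and right serial in the symmetric case, and right serial in the Euclidean case. Satisfiability in such components is decided by Theorem~\ref{th:unbounded} or Theorem~\ref{th:one-side}. Satisfiability in the irreflexive point, if that frame is in $\cls$, is a propositional problem.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

In tense logic, the separation of relational from labeled reasoning does not by itself give decidability. Theorem~\ref{th:main} says exactly which of the standard assumptions on time must be added. Theorem~\ref{th:classification} also measures the expressive limits of Horn rules that motivate~\cite{VV08}. Only three languages in its list contain $\f\f$, namely $\f\f^*$, $\f^*$ and $\{\f,\p\}^*$. So Horn rules give just three tense logics of transitive unbounded time: those of all such frames, of preorders, and of equivalence relations.

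The closest earlier work is that of Hemaspaandra and Schnoor~\cite{HS08} and of Michaliszyn, Otop and Kiero\'nski~\cite{MO12,MOK15}, from which we take the idea of studying a Horn theory through closures of trees. By~\cite{MO12}, the future-only fragments of both our undecidable logics are in PSPACE. Undecidability for Horn theories of \emph{two} relations is proved in~\cite{MOK15}. For later developments see~\cite{Mic26}, which shows that decidability is itself undecidable for modal logics of arbitrary universal frame conditions. Undecidability results for finitely axiomatized tense logics, without the restriction to Horn conditions, are given in~\cite{CS95,CT26}.

Logics with path axioms are context-free grammar logics with converse~\cite{DN05}, and their labeled and nested calculi are related in~\cite{CLRT21}. The undecidability proofs for grammar logics in~\cite{BGM98} and for role inclusions in~\cite{HS04} use several relations and several rules. In the terms of the latter paper, Theorem~\ref{th:path} shows that concept satisfiability in $\mathcal{ALCI}$ is undecidable with one role, one fixed role inclusion and no TBox. Closing the squares of a grid by inclusions is an idea used in~\cite{HS04}, and our triangle plays the part of the spy point of~\cite{BS95}. The order behind Lemma~\ref{lem:wqo} is a relative of the priority embedding of~\cite{HSS14}.

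Some questions remain. Lemma~\ref{lem:criterion} gives no bound on the size of an expression for $L$, and we have not determined the complexity when $T$ is part of the input. We have not treated rules with equality or function symbols. Finally, we do not know whether a path rule of fewer than ten letters can have an undecidable logic.

\appendix
\section{Proofs}

\subsection{Undecidability over transitive time}\label{app:trans-undec}

\begin{proof}[Proof of Theorem~\ref{th:trans-undec}]
We use four formulas without variables:
\[
\kappa_i=\f^5\top\wedge(\f\p)^i\f^{5+i}\top\quad(i=1,3),\qquad
\kappa_i=\p^5\top\wedge(\p\f)^i\p^{5+i}\top\quad(i=2,4).
\]
The \emph{derived frame} of a frame $(V,<)$ consists of the worlds that satisfy $\kappa_1$. Its relation $Q$ is defined by: $xQy$ iff there are $z_2,z_3,z_4$, with $z_i$ satisfying $\kappa_i$, such that
\[
x<z_2,\qquad z_3<z_2,\qquad z_3<z_4,\qquad y<z_4 .
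\]
Let $\rho$ be the following condition.
\begin{quote}
If $x\walk{\p^2\f^4\p\f^2}x'$ in the derived frame, and $x'Qy$ with witnesses $z_2,z_3,z_4$, then $x<z_2$.
\end{quote}
The truth condition of each $\kappa_i$ is an existentially quantified conjunction of atoms. Hence so is the hypothesis of $\rho$, and $\rho$ is a single Horn rule. Its conclusion implies $xQy$. So if $(V,<)$ satisfies $\rho$, then its derived frame satisfies $w$.

Take $\f$ and $\p$ as primitive. Let the translation $A\mapsto A^\circ$ fix variables, commute with Boolean connectives, and satisfy
\begin{align*}
(\f A)^\circ&=\f(\kappa_2\wedge\p(\kappa_3\wedge\f(\kappa_4\wedge\p(\kappa_1\wedge A^\circ)))),\\
(\p A)^\circ&=\f(\kappa_4\wedge\p(\kappa_3\wedge\f(\kappa_2\wedge\p(\kappa_1\wedge A^\circ)))).
\end{align*}
At a world that satisfies $\kappa_1$, the formula $A^\circ$ holds iff $A$ holds in the derived model. Thus, if $\kappa_1\wedge A^\circ$ is satisfiable in a frame for $\rho$, then $A$ is satisfiable in a frame for $w$. By Theorem~\ref{th:path}, it now suffices to prove the following. For every frame $(W,R)$ that satisfies $w$, there is a strict partial order that satisfies $\rho$ and whose derived frame contains a copy of $(W,R)$ as a union of connected components.

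\emph{The construction.} We build a bipartite graph with \emph{lower} and \emph{upper} vertices, in which each edge has a length. For $x\in W$ there are four \emph{main} vertices: $x^1$ and $x^3$ are lower, and $x^2$ and $x^4$ are upper. The \emph{main edges} have length $1$. They are $x^3x^2$, $x^3x^4$ and $x^1x^4$ for all $x$, and $x^1y^2$ whenever $xRy$. To each main vertex $x^i$ we attach, using new vertices:
\begin{itemize}
\item a \emph{stub}, which is one edge of length $5$;
\item a \emph{tail} of $2i$ consecutive edges of length $1$, followed by one \emph{long edge} of length $5+i$.
\end{itemize}
Now replace each edge of length $\ell$ by a chain of $\ell+1$ points, which increases from its lower to its upper vertex. Let $<$ be the union of these chain orders. A point shared by two chains is least in both or greatest in both. So $<$ is a strict partial order, and comparable points lie on a common edge.

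Call a point \emph{low} if it satisfies $\f^5\top$, and \emph{high} if it satisfies $\p^5\top$. We make three observations.

(1) On a long edge, every low point is strictly below every high point, because the length is at most $9$.

(2) Consider a sequence of at least two points, alternately low and high, in which consecutive points are comparable. Interior points of stubs and interior vertices of tails are neither low nor high. In particular, no consecutive pair lies on an edge of a tail. Long edges are disjoint from one another, from stubs and from main edges. Hence the sequence either lies on one long edge, or consists of main vertices and free ends of stubs.

(3) A main vertex or free end $v$ satisfies $\kappa_i$ iff $v=x^i$ for some $x$. Indeed, $x^i$ satisfies $\kappa_i$ by its stub, tail and long edge. Conversely, let $v$ satisfy $\kappa_i$, say with $i$ odd; the even case is the mirror image. Then $v$ is a lower vertex. Take a walk from $v$ labeled $(\f\p)^i$ that ends in a point satisfying $\f^{5+i}\top$. Replace each point entered by an $\f$-step with an upper vertex above or equal to it, and each point entered by a $\p$-step with a lower vertex below or equal to it. The result is again such a walk. So some edge of length $5+j$, with $j\geq i$, has an endpoint at most $2i$ graph edges away from $v$. But the distance from $v$ to such an edge is at least $2j$, with equality only if $v$ is the vertex $x^j$ to which its tail is attached. Hence $j=i$ and $v=x^i$.

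By (2) and (3), if $x^1Qy$ or $yQx^1$, then $y$ and the witnesses are main vertices with the corresponding superscripts. The choice of main edges now shows that $\{x^1\mid x\in W\}$ is a union of components of the derived frame, and that $x^1Qy^1$ iff $xRy$.

Finally, consider an instance of the hypothesis of $\rho$. Its ten $Q$-steps, with their witnesses, form a sequence as in (2). If this sequence lies on a long edge, then $x<z_2$ by (1). Otherwise, by (3), we have $x=s^1$, $y=t^1$ and $z_2=t^2$, where $s\walk{w}t$ in $(W,R)$. Then $sRt$, and so $x<z_2$.
\end{proof}

\subsection{A well-quasi-order for transitive time}\label{app:wqo}

\begin{proof}[Proof of Lemma~\ref{lem:wqo}]
A \emph{run} of a word is a maximal non-empty factor of the form $\f^n$ or $\p^n$. By transitivity, $R^n\subseteq R^j$ for $1\leq j\leq n$.

\emph{Runs can be bounded.} Let $u\in L$ contain $\p$, and let $k=|u|$. Consider a path $z_0R\cdots Rz_{2k}$ in a frame in $\cls$. We claim that $z_kRz_k$. If $u=\p^k$, then $z_kRz_0$, and the claim follows by transitivity. Otherwise $u$ has at least two runs, and it labels the following walk from $z_k$. Each run of $\f$'s leads to $z_{2k}$ and each run of $\p$'s leads to $z_0$, except that the last run leads to $z_k$. This is possible because each run has at most $k$ letters and spans at least $k$ edges of the path. The claim follows.

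Hence $\f^{2k}\approx\f^{2k+1}$, and likewise for $\p$. Let $X_n$ be the set of words whose runs all have length at most $n$. Every word is equivalent to one in $X_{2k}$. It remains to show, by induction on $n$, that $\preceq$ is a wqo on $X_n$. For $X_0=\{\varepsilon\}$ this is trivial.

\emph{The induction step.} Let $n\geq1$. If $xR^ny$, then $xR^jy$ for $1\leq j\leq n$, so a walk can move back and forth between $x$ and $y$, one run at a time. Therefore:
\begin{equation}\label{eq:fold}
\text{if $z\in X_n$ begins and ends with the letter $c$, then $c^n\preceq z$.}
\end{equation}
Write a word of $X_n\setminus X_{n-1}$ as $u=u_0r_1u_1\cdots r_ku_k$. Here $k\geq1$, the $r_i$ are its runs of length $n$, and the $u_i$ are in $X_{n-1}$. Assign to $u$ the data
\[
u_0,\quad r_1,\quad \big((r_i,u_i,r_{i+1})\big)_{1\leq i<k},\quad r_k,\quad u_k .
\]
Compare the $r$'s by equality, the $u_i$'s by $\preceq$, and the sequences of triples by subsequence embedding. By the induction hypothesis and Higman's lemma, this is a wqo.

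Suppose that the data of $u$ are below those of $v=v_0s_1v_1\cdots s_lv_l$, by an embedding $e$ of the triples. Put $e(0)=0$ and $e(k)=l$. Then $u_i\preceq v_{e(i)}$ for $0\leq i\leq k$, and
\[
v=v_{e(0)}\,z_1\,v_{e(1)}\cdots z_k\,v_{e(k)},
\]
where $z_i$ is the factor of $v$ from $s_{e(i-1)+1}$ to $s_{e(i)}$ inclusive. Both these runs are equal to $r_i$, so $r_i\preceq z_i$ by~\eqref{eq:fold}. Hence $u\preceq v$. Thus $X_n\setminus X_{n-1}$ is a wqo, and so is its union with $X_{n-1}$.
\end{proof}

\subsection{Frames whose deep worlds are reflexive}\label{app:deep}

\begin{proof}[Proof of Lemma~\ref{lem:deep}]
We verify the two hypotheses of Lemma~\ref{lem:criterion} for $\Sigma=\{\f,\p,\tau_0,\ldots,\tau_m\}$. Let $\delta(z)$ be the minimum of $m$ and the depth of $z$. In a tree, depth is computed with respect to $S$.

\emph{Closures.} Let $(W,S)$ be a $B$-tree and let $(x,y)\in S^\sharp$. Let $x=z_0,\ldots,z_n=y$ be the geodesic, with label $c_1\cdots c_n$, and put
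\[
u=\tau_{\delta(z_0)}\,c_1\,\tau_{\delta(z_1)}\cdots c_n\,\tau_{\delta(z_n)} .
\]
Then $(x,y)\in S_u$, so it suffices to show that $u\in L$. Suppose that $x'\walk{u}y'$ in a frame in $\cls$. This gives a homomorphism $h$ from the geodesic, with $h(x)=x'$, $h(y)=y'$ and $\delta(h(z))\geq\delta(z)$ for all $z$ in its domain.

We extend $h$ to $W$, keeping this inequality, by induction on the distance from the geodesic. A new world $z'$ has exactly one neighbor $z$ on which $h$ is already defined.
\begin{itemize}
\item If $zSz'$, let $h(z')$ be a deep successor of $h(z)$. One exists by $\rser$ and (b).
\item If $z'Sz$ and $h(z)$ is deep, let $h(z')=h(z)$, using (a).
\item If $z'Sz$ and $h(z)$ is not deep, then $m>\delta(h(z))\geq\delta(z)\geq\delta(z')+1$. Let $h(z')$ be a predecessor of $h(z)$ of depth at least $\delta(z')$.
\end{itemize}
The resulting homomorphism preserves $S^\sharp$. Hence $x'Ry'$, and so $u\in L$.

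\emph{The order.} We have $\tau_0\approx\varepsilon$ and $\tau_i\tau_j\approx\tau_{\max(i,j)}$. So every word is equivalent to one of the form $\tau_{i_0}c_1\tau_{i_1}\cdots c_n\tau_{i_n}$ with $c_j\in\{\f,\p\}$. By (b), a test between an $\f$ and a following $\p$ may be replaced with $\tau_m$. A test may also be replaced with $\tau_m$ if the $m$ letters $c_j$ before it are all $\f$, or the $m$ letters $c_j$ after it are all $\p$, since the tested world is then deep.

Make all these replacements. In a stretch of consecutive tests that are all different from $\tau_m$, the letters between the tests now form a word $\p^r\f^s$ with $r,s<m$. So there is a finite set $Y$ of words such that every word is equivalent to a member of $Y$ or to a word
\[
v\,\tau_m\,(u_1\tau_m)\cdots(u_k\tau_m)\,v'\qquad(k\geq0,\ \ v,v',u_1,\ldots,u_k\in Y).
\]
Deep worlds are reflexive and pass all tests, so $\tau_m\preceq\tau_m u\tau_m$ for every $u$. Inserting a block $(u\tau_m)$ therefore moves a word upwards in $\preceq$. By Higman's lemma over the finite alphabet $Y$, the order $\preceq$ is a wqo.
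\end{proof}

\subsection{Unbounded time}\label{app:unbounded}

In this section $B$ contains $\lser$ and $\rser$, and $\Sigma=\{\f,\p\}$. Seriality gives $\varepsilon\preceq\f\p$ and $\varepsilon\preceq\p\f$. So $L$ is closed under \emph{cancellation}, i.e.~deletion of a factor $\f\p$ or $\p\f$. A word of weight $n$ cancels to $\f^n$ if $n\geq0$, and to $\p^{-n}$ otherwise.

\begin{lemma}\label{lem:serial}
$S^\sharp=S_L$ for every $B$-tree $(W,S)$.
\end{lemma}
\begin{proof}
Since $(W,S^\sharp)\in\cls$, we have $S_L\subseteq S^\sharp$. Conversely, let $(x,y)\in S^\sharp$, and let $u$ label the geodesic from $x$ to $y$. A walk $x'\walk{u}y'$ in a frame in $\cls$ is a homomorphism from this geodesic. By seriality it extends to the whole tree, and the extension preserves $S^\sharp$. So $x'Ry'$, which shows that $u\in L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:classification}]
We distinguish four cases, which cover all possibilities.

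\emph{Case 1: $L\subseteq\f^*$.} By substitution, $M=\{n\in\nat\mid\f^{1+n}\in L\}$ is a submonoid of $\nat$. If $\varepsilon\notin L$, we are in (a). If $\varepsilon\in L$, then $L$ is closed under deleting letters. So $L$ is $\{\varepsilon,\f\}$, or it contains $\f\f$ and is $\f^*$.

\emph{Case 2: $\p\in L$, and no other word of $L$ contains $\p$.} As $\p$ can be substituted for $\f$, no word of $L$ has two or more letters. So $L$ is $\{\f,\p\}$ or $\{\varepsilon,\f,\p\}$.

\emph{Case 3: some $v\in L$ with $|v|\geq2$ contains $\p$, and some word of $L$ has weight other than $1$.} We first show that $\f^k\in L$ for some $k\geq2$. By cancellation, $L$ contains such a word, or $\varepsilon$, or $\p$, or some $\p^n$ with $n\geq2$. If $\varepsilon\in L$, deleting letters from $v$ gives $\p\in L$. If $\p\in L$, substitution in $v$ gives $\f^{|v|}\in L$. If $\p^n\in L$, substitution gives $\f^{n^2}\in L$.

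It follows that $L$ contains arbitrarily long powers of $\f$. Substitute the converse of a sufficiently long one for a $\p$ in $v$, and cancel. This gives $\p^j\in L$ for some $j\geq1$, so $R^j\subseteq R^{-1}$ in the frames of $\cls$. Conversely, an edge $xRy$ begins a path with $j$ edges from $x$ to some $z$. Then $zRx$, and so $yR^jx$. Thus $\p\approx\f^j$.

Every non-empty word is therefore equivalent to some $\f^n$, where $n\geq1$ is congruent to its weight modulo $j+1$. Moreover $\varepsilon\preceq\f\p\approx\f^{j+1}$. So, for the monoid $M$ defined as in Case~1 and for $n\in\nat$, if $n+j+1\in M$ then $n\in M$. As $(k-1)(j+1)\in M$, we get $j+1\in M$. Hence membership in $M$ depends only on the residue modulo $j+1$, and the residues that occur form a subgroup. So $M=d\nat$ for a divisor $d$ of $j+1$, and a non-empty word is in $L$ iff its weight is congruent to $1$ modulo $d$.

If $d=1$, then $\f\p\in L$, and so $\varepsilon\in L$. If $\varepsilon\in L$, then deleting letters from $\f^k$ gives $\f\f\in L$, and so $d=1$. Thus we are in (c).

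\emph{Case 4: all words of $L$ have weight $1$.} Cut a word $u$ of weight $1$ at its steps between the heights $0$ and $1$. This gives
\[
u=(d_1'\f d_1)\,\p\,(d_2'\f d_2)\,\p\cdots\p\,(d_k'\f d_k),\qquad d_i\in D,\ d_i'\in D' .
\]
If some $d_i$ is non-empty, then $u$ reaches height $2$ and cancels to $\f\f\p$. If some $d'_i$ is non-empty, then $u$ cancels to $\p\f\f$. If $k\geq2$, then $u$ cancels to $\f\p\f$.

Conversely, suppose that $\f\f\p\in L$. A non-empty $d\in D$ has the form $d_1\f d_2\p$ with $d_1,d_2\in D$, so that $\f d=(\f d_1)(\f d_2)\p$. By induction and substitution, $\f D\subseteq L$. In the same way, $\p\f\f\in L$ gives $D'\f\subseteq L$. If both words are in $L$, substitution gives $D'\f D\subseteq L$. It also gives $\f(\p\f\f)\p\in L$, which cancels to $\f\p\f$. Finally, if $\f\p\f\in L$, then $u\p u'\in L$ for all $u,u'\in L$.

Hence $L$ is determined by which of the three words $\f\f\p$, $\p\f\f$ and $\f\p\f$ it contains, and the first two together imply the third. The seven possibilities are $\{\f\}$, which is in (a), and the six languages in (d).

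\emph{Every language occurs.} Let $K$ be a listed language. It contains $\f$ and is closed under substitution and cancellation. This is immediate for (a)--(c). The languages in (d) consist of the words of weight $1$ whose non-empty prefixes have weight at least $1$; whose proper prefixes have weight at most $0$; or whose heights lie in $\{0,1\}$, are at least $0$, are at most $1$, or are arbitrary. Both operations preserve each of these conditions.

For any word $u$, take a left and right serial tree $(W,S)$ with a geodesic labeled $u$ from $x$ to $y$. By closure under substitution, $(W,S_K)$ satisfies the path rules in $K$. The label of every walk from $x$ to $y$ in the tree cancels to $u$, so $(x,y)\in S_K$ only if $u\in K$. Thus $K$ is the language of $\cls(\{\lser,\rser\},K)$.

\emph{Languages and logics.} By Lemmas~\ref{lem:unravel} and~\ref{lem:serial}, $L$ determines the logic. The logic determines $L$, because $u\in L$ iff it contains $uq\supset\f q$. For finite axiomatizability we therefore need a finite $L_0\subseteq L$ such that $\cls(\{\lser,\rser\},L_0)$ has language $L$. The language of this class lies between $L_0$ and $L$ and is on the list. So in (a) we may take the words $\f^{1+n}$ with $n$ in a finite generating set of $M$; every submonoid of $\nat$ has one. In (b) and (d) we take the words of $L$ of length at most $3$. In (c) we take $\f^{d+1}$ and $\f\p\f$.
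\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unbounded}]
\emph{Upper bound.} The languages in (a)--(c) are regular, so Lemmas~\ref{lem:pdl}(iii) and~\ref{lem:serial} apply. Let $L$ be in (d), and let $A$ be a formula in negation normal form of modal depth $n$. Put
\[
D_0=D_0'=\varepsilon,\qquad D_{k+1}=(\f D_k\p)^*,\qquad D'_{k+1}=(\p D'_k\f)^* .
\]
Let $E$ be the expression for $L$ in (d), with $D_{2n}$ and $D'_{2n}$ in place of $D$ and $D'$. Its size is linear in $n$, and $\f\in E\subseteq L$. It contains every word of $L$ whose heights differ by at most $2n$. By Lemma~\ref{lem:pdl}(i) and (ii), it suffices to show that $A$ is satisfiable in $\cls$ whenever $A^E$ holds at a world $r$ of a model on a $B$-tree $(W,S)$.

The \emph{level} of a world is the weight of the label of the geodesic from $r$ to it. Let $U$ be the component of $r$ in the restriction of the tree to the levels from $-n$ to $n$. Attach a new infinite ascending path to each world of $U$ of level $n$, and a new infinite descending path to each world of $U$ of level $-n$. This gives a $B$-tree $(W',S')$, whose worlds of levels $-n$ to $n$ are exactly those of $U$. Keep the valuation on $U$ and extend it arbitrarily.

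Let $R$ be the closure of $S'$. By Lemma~\ref{lem:serial}, $R=S'_L$, so each edge of $R$ raises the level by $1$. Suppose that $x,y\in U$ and $xRy$. Take a walk in $(W',S')$ from $x$ to $y$ whose label is in $L$, and cancel its excursions into the attached paths. What remains is a walk in $U$. Its label is in $L$ and has heights that differ by at most $2n$. Hence $(x,y)\in S_E$.

Now let $A'$ be a subformula of $A$ of modal depth $k$, and let $x\in U$ have a level of absolute value at most $n-k$. We show by induction on $A'$ that, if $A'^E$ holds at $x$ in the old model, then $A'$ holds at $x$ in the model on $(W',R)$. The Boolean cases are immediate. For $\f$ and $\p$, the old witness is in $U$ and is joined to $x$ by the same edge. For $\g$, each $R$-successor of $x$ is in $U$, and so is an $S_E$-successor of $x$. The case of $\h$ is symmetric. Thus $A$ holds at $r$.

\emph{Lower bound.} The following problem is $\EXP$-hard~\cite{CL94}. Given unimodal formulas $A_1$ and $A_2$, is there a reflexive and symmetric model in which $A_1$ holds everywhere and $A_2$ holds somewhere? Let $A_i'$ be obtained by replacing $\Diamond$ with $\f\p$. We claim that the answer is positive iff $\g A_1'\wedge\f A_2'$ is satisfiable in $\cls(\{\lser,\rser\},\{\f\f\p\})$.

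Suppose that this formula holds at $r$. The rule $\f\f\p$ says that the set of successors of $r$ is closed under $R_{\f\p}$. This relation is reflexive and symmetric, so it gives the required model on that set.

Conversely, take such a reflexive and symmetric model, and define a frame on a superset of its worlds. Add a world $r$ with an edge to each old world. For each related pair $\{x,y\}$, including the case $x=y$, add a world whose predecessors are exactly $x$ and $y$. Attach a new infinite ascending path to each of the latter worlds, and an infinite descending path to $r$. The frame is left and right serial. Distinct worlds with a common successor are old worlds, whose only predecessor is $r$, so the rule $\f\f\p$ holds. From an old world, $R_{\f\p}$ leads exactly to its original neighbors. Hence $\g A_1'\wedge\f A_2'$ holds at $r$.
\end{proof}

\end{document}
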